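\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\journal{arXiv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vspace{0.1in}\noindent{\bf #1}}

\begin{document}
\begin{frontmatter}

\title{A short proof, and a correction, of the second-order accuracy of the two-sample extended empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Tsao and Wu (2014) asserts that their two-sample extended empirical likelihood agrees with the Bartlett corrected one up to $O_p(n^{-3/2})$, and that its coverage error is $O(n^{-2})$. We give an elementary proof of the first assertion. The second is false as stated, even for normal means. Under stronger regularity conditions, we replace it by a formula which shows exactly when the error is $O(n^{-2})$. Bartlett correctability is proved along the way, without computing the signed root or its cumulants. It follows from a tangency between the empirical log-likelihood ratio and the Legendre transform of a cumulant generating function.
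\end{abstract}

\end{frontmatter}

\section{Introduction}

Empirical likelihood (Owen, 1990; Qin and Lawless, 1994) gives confidence regions for the difference $\pi_0$ between two parameters defined by estimating equations. In general the log-likelihood ratio $l(\pi)$ is finite on only part of the parameter space. Tsao (2013), Tsao and Wu (2013) and Wu and Tsao (2013) enlarged the domains of such ratios by dilating their contours, and Tsao and Wu (2014), hereafter TW, did so for the general two-sample problem. For sample sizes $m$ and $n$ with $N=m+n$, their second-order ratio $l^*$ dilates the contour of level $s$ by $1+\eta s^{\delta}/(2N)$, where $\eta$ is the constant in their equation (10) and $\delta=O(n^{-1/2})$. Their main result, Theorem 5, concerns just-determined equations in dimension $p$ and states that
\begin{align}
l^*(\pi_0)&=l(\pi_0)\{1-\eta N^{-1}+O_p(n^{-3/2})\}, \label{tw1}\\
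P\{l^*(\pi_0)\le c\}&=P(\chi^2_p\le c)+O(n^{-2}) \quad\mbox{for each $c>0$}. \label{tw2}
\end{align}
The argument in TW expands $l(\pi_0)$ and its signed root explicitly, and refers to DiCiccio et al. (1991) for the lengthy calculation showing that the third and fourth cumulants of the root are negligible. Jing (1995) and Liu et al. (2008) take the same route for two means, as do Chen and Cui (2006, 2007) for estimating equations. Without nuisance parameters one can use the dual likelihood of Mykland (1995) instead; see Bravo (2000). Nuisance parameters are a known difficulty (Lazar and Mykland, 1999), and the two-sample problem has them.

In this paper, we prove (\ref{tw1}) from one observation: along a line through its minimum, $l$ is nearly homogeneous of degree two, and this property survives profiling. Statement (\ref{tw2}) cannot be proved as it stands. It fails for $\delta=n^{-1/2}$, the value used in TW, and their $\eta$ is not the Bartlett factor in general. We prove that (\ref{tw2}) holds when $\delta=O(n^{-1})$ and $\eta$ is the correct factor. This part assumes more regularity than TW do; see Condition B below.

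Our proof of Bartlett correctability draws on several known ideas. Mykland (1995) treats $1+\lambda^Tg$ as a likelihood ratio, and Mykland (1999) relates the cumulants of a signed root to its large deviations. We use the least favourable direction (see DiCiccio and Romano, 1990) and the saddlepoint form of a density (Daniels, 1954). Obtaining a Bartlett correction by a change of variables in a density goes back, in parametric models, to Barndorff-Nielsen and Cox (1984) and Bickel and Ghosh (1990). The transformation of Edgeworth expansions follows Bhattacharya and Ghosh (1978), and the parity argument follows Barndorff-Nielsen and Hall (1988). What we add is Lemma 3, a short identity which lets these ideas apply directly to the profile empirical likelihood.

Section 2 treats the original empirical likelihood (OEL) and Section 3 the extended empirical likelihood (EEL). Section 4 gives two counterexamples to (\ref{tw2}). The proofs are in the Appendix. Beyond elementary analysis and probability, they use only the Edgeworth expansion for a sum of independent and identically distributed vectors.

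\section{Two-sample original empirical likelihood (OEL)}

Consider independent random samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, with $m\ge n$ and $m/n=O(1)$. The estimating function $g(\cdot,\theta)$ and the parameter $\theta$ both have dimension $p$. The true values are $\theta_{x0}$ and $\theta_{y0}$, and $\pi_0=\theta_{y0}-\theta_{x0}$. Put
\[
l_x(\theta)=\inf\Big\{-2\sum_{i=1}^m\log(mp_i):\ p_i>0,\ \sum p_i=1,\ \sum p_ig(X_i,\theta)=0\Big\},
\]
and define $l_y$ in the same way. The OEL is
\[
l(\pi)=\inf\{l_x(\theta_x)+l_y(\theta_y):\ \theta_y-\theta_x=\pi\}.
\]
It vanishes at $\tilde\pi=\tilde\theta_y-\tilde\theta_x$, where $\tilde\theta_x$ and $\tilde\theta_y$ solve the unweighted estimating equations. Write $g'=\partial g/\partial\theta^T$. We state our conditions for $X$ and impose them on $Y$ as well.

\vspace{0.1in}
{\em Condition A.} $Eg(X,\theta_{x0})=0$, and $\Omega_x={\rm var}\,g(X,\theta_{x0})$ and $G_x=Eg'(X,\theta_{x0})$ are non-singular. For $\theta$ near $\theta_{x0}$, $E\|g(X,\theta)\|^5$ is bounded, and the first two derivatives of $g$ are continuous and bounded by an integrable function $M(X)\ge1$.

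{\em Condition B.} For $\theta$ near $\theta_{x0}$, $g$ and its first six derivatives are continuous and bounded by $M(X)$, with $EM^{36}<\infty$. Take the Taylor coefficients of degree at most six of $\log\{1+\lambda^Tg(X,\theta)\}$ at $(\lambda,\theta)=(0,\theta_{x0})$, centre them, and let the vector $Z_x$ list an orthonormal basis of their span in $L^2$. Then $Z_x$ satisfies Cram\'er's condition, $\limsup_{\|s\|\to\infty}|E\exp(is^TZ_x)|<1$.
\vspace{0.1in}

Condition A is Conditions 1--4 of TW with five moments in place of fifteen and with no Cram\'er condition. We read their moment bound, which is written for a generic $\theta$, as locally uniform. We also make explicit the identifiability that TW take for granted when they work with $\sqrt n$-consistent roots: $G_x$ and $G_y$ are non-singular, and $\theta_x$ and $\theta_y$ range over small fixed balls about the true values. If the weighted equations never have more than one root, Step 1 in the proof of Lemma 1 shows that the balls can be dropped.

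Condition B is used only for coverage probabilities. It is stronger than the conditions of TW, who impose Cram\'er's condition on $g$ alone, and we do not know whether our coverage formulas hold under theirs. For general symmetric statistics, Cram\'er's condition on the linear part does not even give a remainder $o(n^{-1})$ (Bentkus et al., 1997).

To treat both settings at once, we give the notation $U=O_*(\epsilon_N)$ two readings. Under Condition A it means $U=O_p(\epsilon_N)$. Under Conditions A and B it means that, for some constant $C$, $\|U\|\le\epsilon_N(\log N)^C$ outside an event of probability $O(N^{-2})$. Define
\[
\Lambda(t)=l\{\tilde\pi+t(\pi_0-\tilde\pi)\}.
\]

\head{Lemma 1.} \emph{In either reading, on $[1/2,3/2]$ the function $t^{-2}\Lambda(t)$ is uniformly $O_*(1)$ and has Lipschitz constant $O_*(N^{-1/2})$. Also, $\Lambda(1)=l(\pi_0)$ converges in distribution to $\chi^2_p$.}
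\vspace{0.1in}

Lemma 1 is all that (\ref{tw1}) requires. For the rest of this section, assume Conditions A and B. We translate the parameter in each sample so that $\theta_{x0}=\theta_{y0}=\pi_0=0$, and keep the symbol $g$ for both translated functions.

Let $a_x=m/N$ and $a_y=n/N$. Write $E_k$ for expectation in population $k\in\{x,y\}$, and $\E=a_xE_x+a_yE_y$. Attach $Z=(a_x^{-1/2}Z_x,0)$ to an observation from the first sample and $Z=(0,a_y^{-1/2}Z_y)$ to one from the second. Then $E_kZ=0$ and $\E ZZ^T=I$. Let $\bar Z$ be the average of $Z$ over all $N$ observations.

For $v=(\lambda_x,\lambda_y,\theta_x,\theta_y)$ and an observation from sample $k$, let $\ell(v)$ be the Taylor polynomial of degree six of $\log\{1+\lambda_k^Tg(\cdot,\theta_k)\}$ at $v=0$. By the choice of $Z$,
\begin{equation}
\ell(v)=E_k\ell(v)+\tau(v)^TZ,\qquad\mbox{where } \tau(v)=\E\{\ell(v)Z\}. \label{tau}
\end{equation}
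The average of $\ell(v)$ over the observations is therefore $T(v,\bar Z)$, where
\[
T(v,z)=\E\{(1+z^TZ)\,\ell(v)\}.
\]
With $\lambda$ and $\theta$ in suitable small balls, define
\[
H(z,\pi)=\min_{\theta_y-\theta_x=\pi}\ \max_{\lambda_x,\lambda_y}\ T(v,z),\qquad H(z)=H(z,0).
\]
We have
\begin{equation}
T(v,0)=\sum_k a_k\big(\lambda_k^TG_k\theta_k-\tfrac12\lambda_k^T\Omega_k\lambda_k\big)+O(\|v\|^3). \label{quadT}
\end{equation}
So for $(z,\pi)$ near $0$, the inner problem is strictly concave and the outer one is strictly convex. By the implicit function theorem, $H$ is smooth and is attained at a non-degenerate critical point of size $O(\|z\|+\|\pi\|)$, the only one near $0$.

\head{Lemma 2.} \emph{There are orthonormal coordinates $z=(\alpha,\beta)$, with $\alpha\in\R^p$, and a function $r_t(z)=\alpha+O(\|z\|^2)$, jointly smooth in $t\in[1/2,3/2]$ and $z$ near $0$, such that $\|r_1(z)\|^2=2H(z)$ and, uniformly in $t$,}
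\[
t^{-2}\Lambda(t)=N\|r_t(\bar Z)\|^2+O_*(N^{-5/2}).
\]

Let $K(s)=\frac12\|s\|^2+K_3(s)+K_4(s)$ be the formal series $\sum_ka_k\log E_k\exp(s^TZ)$ truncated at degree four, with $K_j$ homogeneous of degree $j$. To the same degree, its Legendre transform is
\[
K^*(z)=\tfrac12\|z\|^2-K_3(z)-K_4(z)+\tfrac12\|\nabla K_3(z)\|^2;
\]
indeed, substitution gives $\nabla K^*\{\nabla K(s)\}=s+O(\|s\|^4)$. The key lemma says that, to degree four, $H$ is tangent to $K^*$ along the subspace $\beta=0$.

\head{Lemma 3.} \emph{We have $K^*(z)=H(z)+\frac12\|\beta\|^2+D(z)+O(\|z\|^5)$, where $D$ is a sum of cubic and quartic monomials, each of degree at least two in $\beta$.}
\vspace{0.1in}

Let $F_p$ and $f_p$ be the distribution function and density of $\chi^2_p$. With $\Delta$ the Laplacian, define
\begin{equation}
b=p^{-1}\big\{2K_3(\nabla)H+\tfrac14\Delta^2H\big\}(0). \label{b}
\end{equation}
This number is bounded in $n$ and depends only on $m/N$ and on finitely many moments of $g$ and its derivatives. The proof of the next theorem shows that $p(1+b/N)$ is the formal mean of $l(\pi_0)$ to order $N^{-1}$, so $b$ is the Bartlett factor in the usual sense.

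\head{Theorem 1.} \emph{Under Conditions A and B, for non-random $t=1+O(n^{-1})$ and uniformly for $c$ in compact subsets of $(0,\infty)$,}
\[
P\{t^{-2}\Lambda(t)\le c\}=F_p(c)-N^{-1}b\,cf_p(c)+O(n^{-2}).
\]

Taking $t=1$ gives $P\{l(\pi_0)(1-b/N)\le c\}=F_p(c)+O(n^{-2})$, so the two-sample OEL is Bartlett correctable.

\section{Two-sample extended empirical likelihood (EEL)}

\subsection{Composite similarity mapping}

Let $\eta=O(1)$ and $\delta\in[0,1]$ be non-random; both may depend on $m$ and $n$. With $0^0=1$, put
\[
\gamma(s)=1+\frac{\eta s^{\delta}}{2N},\qquad
h(\pi)=\tilde\pi+\gamma\{l(\pi)\}(\pi-\tilde\pi)\quad\mbox{for } l(\pi)<\infty.
\]
As in TW, the EEL is $l^*(\pi)=l(\pi')$, where $\pi'$ is a solution of $h(\pi')=\pi$ nearest to $\pi$. Their first-order EEL has $\eta=\delta=1$, and their second-order EEL has $\delta=O(n^{-1/2})$. We need neither surjectivity nor injectivity of $h$, and set $l^*(\pi)=\infty$ if there is no such $\pi'$.

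\subsection{Second-order accuracy}

\head{Theorem 2.} \emph{(i) Under Condition A,
\[
l^*(\pi_0)=l(\pi_0)\{1-\eta\, l(\pi_0)^{\delta}N^{-1}+O_p(n^{-3/2})\}.
\]
In particular, $l^*(\pi_0)$ converges in distribution to $\chi^2_p$, and (\ref{tw1}) holds whenever $\delta=O(n^{-1/2})$.}

\emph{(ii) Under Conditions A and B, for each $c>0$,
\begin{equation}
P\{l^*(\pi_0)\le c\}=F_p(c)+N^{-1}(\eta c^{\delta}-b)\,cf_p(c)+O(n^{-2}). \label{cover}
\end{equation}
Hence (\ref{tw2}) holds if and only if $\eta-b$ and $\eta\delta$ are both $O(n^{-1})$.}
\vspace{0.1in}

Part (i) holds for every bounded $\eta$, including that of TW. By part (ii), the choice $\eta=b$ and $\delta=n^{-1}$ is second-order accurate. When $b>0$ it retains the property $\gamma(s)\to\infty$ as $s\to\infty$, which is what TW use to expand the domain. If only one level $c$ is of interest, one may instead keep any $\delta$ and take $\eta=bc^{-\delta}$.

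\section{Two examples}

The examples show that both changes to (\ref{tw2}) are necessary. In each, $p=1$, $m=n$, $X\sim N(0,1)$ and $Y\sim N(1,1)$, so $b$ does not depend on $n$. Conditions 1--4 of TW and Conditions A and B all hold. For Cram\'er's condition, note that $Z_x$ consists of polynomials in $X$ of degree at most six. A sum of six independent copies of $(X,\dots,X^6)$ has a density, because the Jacobian is a multiple of a Vandermonde determinant, so the Riemann--Lebesgue lemma applies.

When $m=n$ and $g(X,\theta_{x0})$ and $g(Y,\theta_{y0})$ are normal with variances in the ratio $\omega:(1-\omega)$, equation (10) of TW reads
\begin{equation}
\eta=3\{\omega^2+(1-\omega)^2\}+4\omega(1-\omega). \label{eta}
\end{equation}

\subsection{Example 1: The exponent}

Let $g(x,\theta)=x-\theta$ and $\delta=n^{-1/2}$. Then $\eta=5/2$, so $\eta\delta$ is not $O(n^{-1})$ and (\ref{tw2}) fails. Whatever the value of $b$, (\ref{cover}) shows that the error is at least of order $n^{-3/2}$ at every $c\ne1$. The example applies equally to Theorem 3 of Wu and Tsao (2013).

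The faulty step in TW is the deduction of (\ref{tw2}) from (\ref{tw1}). Terms of order $n^{-3/2}$ usually drop out of a coverage probability because they are odd. Here $l^*(\pi_0)$ contains the term $-\eta\delta N^{-1}l(\pi_0)\log l(\pi_0)$, which is even.

\subsection{Example 2: The constant}

Let $g(x,\theta)=2^{\theta}(x-\theta)$. The weighted equations have the same roots as in Example 1. So $l$ is unchanged and, by Theorem 1, so is $b$. But now $\omega=1/5$, and (\ref{eta}) gives $67/25$ instead of $5/2$. In at least one of the two examples, therefore, $\eta\ne b$. There the coverage error is of exact order $n^{-1}$, however fast $\delta$ tends to zero.

\section{Appendix}

We prove the results in the order stated, with $\theta_{x0}=\theta_{y0}=0$. All bounds are uniform in $m/N$, which stays in a compact subset of $(0,1)$. In arguments involving $O_*$ we discard events of probability $o(1)$ in the first reading and $O(N^{-2})$ in the second. The standard normal density in any dimension is $\phi$.

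We use the following case of Theorem 20.1 of Bhattacharya and Ranga Rao (1976). Let $W_m$ be $m^{-1/2}$ times a sum of $m$ independent copies of a vector with mean zero, identity variance and finite sixth moments, satisfying Cram\'er's condition. Let $\psi_m$ be its Edgeworth density through order $m^{-3/2}$. There are $C,\kappa>0$ such that, for all Borel $f$ with $|f|\le1$,
\[
\Big|Ef(W_m)-\int f\psi_m\Big|\le Cm^{-2}+C\sup_{\|w-w'\|\le4e^{-\kappa m}}|f(w)-f(w')|.
\]
Under Condition B we have $\|Z\|\le CM^6$, so this applies in turn to the two independent blocks of $W=\sqrt N\bar Z$. Put $\eps=N^{-1/2}$. Uniformly over $|f|\le1$ with Lipschitz constant at most $N^3$, we obtain
\begin{equation}
Ef(W)=\int f\psi+O(N^{-2}),\qquad \psi=(1+\eps P_1+\eps^2P_2+\eps^3P_3)\,\phi. \label{edge}
\end{equation}
Here $P_j$ is a polynomial with the parity of $j$, and
\[
P_1\phi=K_3(-\nabla)\phi,\qquad P_2\phi=(K_4+\tfrac12K_3^2)(-\nabla)\phi .
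\]
In particular $P(\|W\|>\log N)=O(N^{-2})$, so $\bar Z=O_*(N^{-1/2})$. Also, by Markov's inequality for fourth moments, the sample average of a function bounded by $M^7$ is within any fixed distance of its mean with probability $1-O(N^{-2})$. In the second reading, these two facts take the place of the central limit theorem and the law of large numbers.

\head{Proof of Lemma 1}\\[0.1in]
Steps 1--3 concern one sample, say the first, and adapt the argument of Owen (1990). A bar denotes a sample average, $\hat G=\overline{g'}(0)$ and $\hat\Omega=\overline{gg^T}(0)$. Note that $\bar g(0)=O_*(N^{-1/2})$.

\vspace{0.1in}\noindent
Step 1: localization. Consider weights $p_i=(1+u_i)/m$ for which
\[
-2\sum\log(mp_i)=2\sum\{u_i-\log(1+u_i)\}
\]
is below a given $O_*(1)$ bound. Since $2\{u-\log(1+u)\}\ge u^2/(1+|u|)$, we have $\sum u_i^2=O_*(1)$. By the Cauchy--Schwarz inequality, $\sum p_ig(X_i,0)=O_*(N^{-1/2})$ and
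\[
\sup_\theta\Big\|\sum p_ig'(X_i,\theta)-\overline{g'}(\theta)\Big\|\le O_*(1)\,m^{-1}\Big\{\sum M(X_i)^2\Big\}^{1/2}.
\]
The right side is $o_p(1)$ in the first reading, as $\max_iM(X_i)=o_p(m)$, and is $O_*(N^{-1/2})$ in the second. Moreover $\|\overline{g'}(\theta)-\hat G\|\le\bar M\|\theta\|$. So $\theta\mapsto\theta-G_x^{-1}\sum p_ig(X_i,\theta)$ maps a small fixed ball into itself with Lipschitz constant at most $1/2$. The weighted equations thus have exactly one root in the ball, and it is $O_*(N^{-1/2})$ uniformly in the weights. Hence $\tilde\theta_x=O_*(N^{-1/2})$, and $l_x(\theta)=O_*(1)$ forces $\theta=O_*(N^{-1/2})$.

\vspace{0.1in}\noindent
Step 2: moments. Take any $\rho=O_*(N^{-1/2})$ with $\rho\ge\|\tilde\theta_x\|$. Let $g_*$ and $g'_*$ be the suprema of $\|g\|$ and $\|g'\|$ over $\|\theta\|\le\rho$, and let $\|\cdot\|_r$ be the empirical $L^r$ norm. We claim that
\begin{equation}
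\|g_*\|_3+\|g'_*\|_{3/2}=O_*(1). \label{mom}
\end{equation}
This is clear under Condition B. Under Condition A, approximate $g'(X,0)$ by difference quotients with step $s^{-2/3}$, with error $O(s^{-2/3}M)$. Markov's inequality then gives $P\{\|g'(X,0)\|>s\}=O(s^{-5/3})$, so $E\|g'(X,0)\|^{3/2}<\infty$. Now (\ref{mom}) follows from
\[
\|g'_*\|_{3/2}\le\|g'(0)\|_{3/2}+\rho m^{1/3}\|M\|_1,\qquad
\|g_*\|_3\le\|g(0)\|_3+\rho m^{1/3}\|g'_*\|_{3/2}.
\]
Consequently $\max_ig_*(X_i)=O_*(N^{1/3})$ and, by H\"older's inequality, $\overline{g_*g'_*}=O_*(1)$. So, uniformly for $\|\theta\|\le\rho$, the matrices $\overline{gg^T}(\theta)$ and $\overline{g'}(\theta)$ are within $O_*(N^{-1/2})$ of $\hat\Omega$ and $\hat G$, and
\begin{equation}
\bar g(\theta)=\hat G(\theta-\tilde\theta_x)+O_*(N^{-1}). \label{lin}
\end{equation}

\vspace{0.1in}\noindent
Step 3: one sample. For $\|\theta\|\le\rho$ and $\|\lambda\|\le N^{-2/5}$, the numbers $\lambda^Tg(X_i,\theta)$ are uniformly small. So $\overline{\log(1+\lambda^Tg)}$ has Hessian at most $-\Omega_x/2$ in $\lambda$. Its gradient at $\lambda=0$ is $\bar g=O_*(N^{-1/2})$, so it has an interior maximum at some $\lambda(\theta)=O_*(N^{-1/2})$. The weights $p_i=m^{-1}\{1+\lambda^Tg(X_i,\theta)\}^{-1}$ are then feasible, and they are optimal by Jensen's inequality. Thus $l_x(\theta)$ is $2m$ times this maximum. By stationarity in $\lambda$ and Step 2,
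\begin{align*}
0&=\overline{g/(1+\lambda^Tg)}=\bar g-\hat\Omega\lambda+O_*(N^{-1}),\\
\nabla l_x(\theta)&=2m\,\overline{g'^T\lambda/(1+\lambda^Tg)}=2m\hat G^T\lambda+O_*(1).
\end{align*}
With (\ref{lin}) and $A_x=\hat G^T\hat\Omega^{-1}\hat G$, this gives
\begin{equation}
l_x(\tilde\theta_x+u)=m\,u^TA_xu+e(u),\qquad e(0)=0,\quad \nabla e=O_*(1). \label{quad}
\end{equation}
Hence, for $u=O_*(N^{-1/2})$ and $t\in[1/2,3/2]$, the function $t^{-2}l_x(\tilde\theta_x+tu)=m\,u^TA_xu+t^{-2}e(tu)$ is $O_*(1)$, and its derivative in $t$ is $O_*(N^{-1/2})$.

\vspace{0.1in}\noindent
Step 4: profiling. By definition,
\[
t^{-2}\Lambda(t)=\inf_{u-u'=\tilde\pi}\big\{t^{-2}l_x(\tilde\theta_x+tu)+t^{-2}l_y(\tilde\theta_y+tu')\big\}.
\]
Taking $u'=0$ shows that this is $O_*(1)$. By Step 1 we may therefore restrict $u$ and $u'$ to a ball of radius $O_*(N^{-1/2})$ which does not depend on $t$. An infimum of functions with a common Lipschitz constant has that Lipschitz constant, so the first claim follows from Step 3. Minimizing the quadratic terms in (\ref{quad}) gives
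\[
\Lambda(1)=\tilde\pi^T(A_x^{-1}/m+A_y^{-1}/n)^{-1}\tilde\pi+o_p(1).
\]
This tends to $\chi^2_p$ by (\ref{lin}) at $\theta=0$ and the central limit theorem. $\Box$

\head{Proof of Lemma 2}\\[0.1in]
By Steps 3 and 4, $\Lambda(t)/(2N)$ is the min--max that defines $H\{\bar Z,(1-t)\tilde\pi\}$, with the logarithms in place of their Taylor polynomials. In both problems we may restrict first $\theta$ and then $\lambda$ to common balls of radius $O_*(N^{-1/2})$. There the two objectives differ by at most $C\overline{M^7}\|v\|^7=O_*(N^{-7/2})$. Hence
\begin{equation}
\Lambda(t)=2NH\{\bar Z,(1-t)\tilde\pi\}+O_*(N^{-5/2}). \label{approx}
\end{equation}

Let $\theta=\vartheta(z)$ be the smooth solution near $0$ of $\partial_\lambda T=0$ at $\lambda=0$, and put $\mu(z)=\vartheta_y(z)-\vartheta_x(z)$. For $z=\bar Z$ these are the estimating equations with $g$ replaced by its Taylor polynomial of degree five, so $\tilde\pi=\mu(\bar Z)+O_*(N^{-3})$. As $\partial_\pi H=O(\|z\|+\|\pi\|)$, we may replace $\tilde\pi$ by $\mu(\bar Z)$ in (\ref{approx}).

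Since $T$ vanishes when $\lambda=0$, both $T$ and $\partial_vT$ vanish at $v=(0,\vartheta(z))$. So $H$ and $\partial_\pi H$ vanish at $\pi=\mu(z)$, and Taylor's formula gives
\[
2H(z,\pi)=\{\pi-\mu(z)\}^TS(z,\pi)\{\pi-\mu(z)\}
\]
with $S$ smooth and symmetric. By (\ref{quadT}), $S(0,0)$ is the inverse of $\Sigma=\sum_ka_k^{-1}G_k^{-1}\Omega_kG_k^{-T}$. Put
\[
r_t(z)=S\{z,(1-t)\mu(z)\}^{1/2}\mu(z).
\]
Both identities in the lemma follow. The linear part of $\mu(\bar Z)$ is $G_x^{-1}\bar g_x(0)-G_y^{-1}\bar g_y(0)$, where $\bar g_k$ is the average over sample $k$. It has variance $\Sigma/N$, while $\bar Z$ has variance $I/N$. So the linear part of $r_t$, which does not depend on $t$, has orthonormal rows, and we take it as $\alpha$. $\Box$

\head{Proof of Lemma 3}\\[0.1in]
For $\xi\in\R^p$, let $v_\xi$ be the point with
\[
\theta_x=\theta_y=0,\qquad \lambda_x=-a_x^{-1}G_x^{-T}\xi,\qquad \lambda_y=a_y^{-1}G_y^{-T}\xi.
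\]
The components of $g=g(\cdot,0)$ lie in the span of $Z_k$. So there is a vector $z_\xi$, linear and injective in $\xi$, such that $z_\xi^TZ=\lambda_k^Tg$ in each population $k$. Write $\equiv$ for equality of Taylor expansions in $\xi$ through degree three, with expectations taken term by term.

When we differentiate $T$ at $(v_\xi,z_\xi)$, the factor $1+z_\xi^TZ$ cancels the denominator $1+\lambda_k^Tg$ that comes from the logarithm. Thus
\[
\partial_{\lambda_k}T\equiv a_kE_kg=0,\qquad
\partial_{\theta_x}T+\partial_{\theta_y}T\equiv\sum_ka_kG_k^T\lambda_k=0 .
\]
These are the equations for the critical point that defines $H(z_\xi)$. That point is non-degenerate, so it equals $v_\xi+O(\|\xi\|^4)$. As $\partial_zT=\tau$, we obtain
\[
\nabla H(z_\xi)\equiv\tau(v_\xi).
\]
Next, by (\ref{tau}), in each population $\exp\{\tau(v_\xi)^TZ\}\equiv1+z_\xi^TZ$ up to a non-random factor. Therefore
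\[
\nabla K\{\tau(v_\xi)\}\equiv\sum_ka_k\frac{E_k\{Z(1+z_\xi^TZ)\}}{E_k(1+z_\xi^TZ)}=z_\xi,
\qquad\mbox{and so}\qquad \nabla K^*(z_\xi)\equiv\tau(v_\xi).
\]
It follows that the quadratic, cubic and quartic parts of $K^*-H$ each have zero gradient on the $p$-dimensional subspace $\{z_\xi\}$. By Lemma 2 the quadratic part is $\frac12\|\beta\|^2$, so this subspace is $\{\beta=0\}$. A cubic or quartic form whose gradient vanishes there has no monomial of degree $0$ or $1$ in $\beta$. $\Box$

\head{Proof of Theorem 1}\\[0.1in]
Step 1: change of variables. On $\|w\|\le2\log N$, write $z=\eps w=(\alpha,\beta)$ and change variables from $w$ to $R=r_t(z)/\eps$ and $U=\beta/\eps$. By the inverse function theorem, $z$ and the Jacobian are smooth functions of $(t,\eps R,\eps U)$. Taylor expansion in $\eps$, with $a_x$ held fixed, turns the density $\psi$ into
\begin{equation}
\phi(R)\phi(U)\big[1+\eps Q_1+\eps^2Q_2+\eps^3Q_3+O\{\eps^4(1+\|R\|+\|U\|)^C\}\big], \label{dens}
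\end{equation}
where the $Q_j$ are polynomials in $(R,U)$ with coefficients smooth in $t$. The density is unchanged when $\eps$, $R$ and $U$ all change sign, so $Q_1$ and $Q_3$ are odd. Since $\int\psi=1$, the Gaussian mean of $Q_2$ is zero.

By Lemma 2, outside an event of probability $O(N^{-2})$, the point $w=W$ satisfies $\|w\|\le\log N$ and $|t^{-2}\Lambda(t)-\|R\|^2|\le N^{-2}$. The indicator of $t^{-2}\Lambda(t)\le c$ then lies between two $[0,1]$-valued $N^3$-Lipschitz functions of $w$. We choose them to vanish for $\|w\|\ge2\log N$, and to equal the indicator of $\|R\|^2\le c$ when $\|w\|\le\log N$ and $|\|R\|^2-c|\ge2N^{-2}$. Applying (\ref{edge}) and (\ref{dens}) to both gives
\begin{equation}
P\{t^{-2}\Lambda(t)\le c\}=F_p(c)+N^{-1}\int_{\|R\|^2\le c}Q_2\,\phi(R)\phi(U)\,dR\,dU+O(N^{-2}). \label{prob}
\end{equation}
As $t=1+O(N^{-1})$, we may evaluate $Q_2$ at $t=1$.

\vspace{0.1in}\noindent
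Step 2: $Q_2$ is at most quadratic in $R$. For any polynomial $q$ we have the Hermite identity $q(-\nabla)\phi=(e^{-\Delta/2}q)\phi$. Hence $P_1=K_3-\frac12\Delta K_3$ and, up to terms of degree at most two,
\[
P_2-\tfrac12P_1^2=K_4-\tfrac14\Delta(K_3^2)+\tfrac12K_3\Delta K_3=K_4-\tfrac12\|\nabla K_3\|^2.
\]
So there are polynomials $B_j$ of degree at most $j$ such that, for bounded $w$,
\[
\log\{\psi(w)/\phi(0)\}=-\eps^{-2}K^*(z)+\eps B_1(w)+\eps^2B_2(w)+O(\eps^3).
\]
By Lemmas 2 and 3,
\[
\eps^{-2}K^*(z)=\tfrac12\|R\|^2+\tfrac12\|U\|^2+\eps^{-2}D(z)+O(\eps^3).
\]
Each of $\eps B_1(w)$, $\eps^2B_2(w)$ and $\eps^{-2}D(z)$ is a polynomial in $(\eps,U,z)$; for the last, this is because $D$ is at least quadratic in $\beta=\eps U$. Recall that $z$ and the Jacobian are smooth in $(\eps R,\eps U)$. Up to $O(\eps^3)$, the bracket in (\ref{dens}) is thus a smooth function of $(\eps,U,\eps R)$. Its coefficient of $\eps^2$ therefore has degree at most two in $R$.

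\vspace{0.1in}\noindent
Step 3: the constant. Integrate $Q_2$ against $\phi(U)$ and average over the direction of $R$. The result is affine in $\|R\|^2$ and has Gaussian mean zero, so it is $\frac12b'(\|R\|^2-p)$ for some $b'$. Since $\{sf_p(s)\}'=\frac12(p-s)f_p(s)$, the integral in (\ref{prob}) equals $-b'cf_p(c)$.

To identify $b'$, integrate $\|R\|^2=2\eps^{-2}H(\eps w)$ against the density in both sets of variables and compare coefficients of $\eps^2$. With $H_j$ the part of $H$ of degree $j$, integration by parts gives
\[
pb'=2\int(H_2P_2+H_3P_1+H_4)\,\phi=2K_3(\nabla)H_3+\tfrac14\Delta^2H_4 .
\]
By (\ref{b}), $b'=b$. $\Box$

\head{Proof of Theorem 2}\\[0.1in]
Write $l=l(\pi_0)$ and $l^*=l^*(\pi_0)$. If $\tilde\pi\ne\pi_0$, the solutions of $h(\pi')=\pi_0$ are the points $\tilde\pi+t(\pi_0-\tilde\pi)$ with $t\gamma\{\Lambda(t)\}=1$. By Lemma 1, $\gamma\{\Lambda(t)\}$ is continuous and equal to $1+O_*(N^{-1})$ on $[1/2,3/2]$. By the intermediate value theorem there is a root, and a root $t_*$ nearest to $1$ satisfies
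\begin{equation}
l^*=\Lambda(t_*),\qquad t_*=1/\gamma(l^*)=1+O_*(N^{-1}). \label{tstar}
\end{equation}
If $\tilde\pi=\pi_0$, then $l^*$ and $\Lambda$ vanish, and (\ref{tstar}) holds with $t_*=1/\gamma(0)$.

(i) By Lemma 1, $t_*^{-2}l^*=l+O_p(N^{-3/2})$, and both $l$ and $1/l$ are $O_p(1)$. Hence
\[
l^*=l\,\{\gamma(l^*)^{-2}+O_p(N^{-3/2})\}.
\]
In particular $l^*/l=1+O_p(N^{-1})$, so $\gamma(l^*)^{-2}=1-\eta l^\delta/N+O_p(N^{-2})$. This is the stated expansion. If $\delta=O(n^{-1/2})$, then $l^\delta=\exp(\delta\log l)=1+O_p(n^{-1/2})$, which gives (\ref{tw1}).

(ii) Let $t_c=1/\gamma(c)$. For $s\ge0$ we have $|s^\delta-c^\delta|\le c^{\delta-1}|s-c|$, so $|t_*-t_c|\le CN^{-1}|l^*-c|$. By Lemma 1, $\Lambda$ has Lipschitz constant $O_*(1)$. Outside an event of probability $O(N^{-2})$, therefore,
\[
|l^*-\Lambda(t_c)|\le\tfrac12|l^*-c|,
\]
and so $l^*\le c$ if and only if $\Lambda(t_c)\le c$. Now apply Theorem 1 with $t=t_c$ at the level $c\gamma(c)^2=c+\eta c^{1+\delta}/N+O(N^{-2})$. This gives (\ref{cover}).

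Finally, $\eta c^\delta-b=(\eta-b)+\eta(c^\delta-1)$, and $c^\delta-1$ is of exact order $\delta$ for $c\ne1$. So the stated conditions suffice for (\ref{tw2}), and the levels $c=1$ and $c=2$ show that they are necessary. $\Box$

\vspace{0.3in}
\noindent{\bf References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Barndorff-Nielsen, O.E., Cox, D.R., 1984. Bartlett adjustments to the likelihood ratio statistic and the distribution of the maximum likelihood estimator. J. Roy. Statist. Soc. B 46, 483--495.
\item Barndorff-Nielsen, O.E., Hall, P., 1988. On the level-error after Bartlett adjustment of the likelihood ratio statistic. Biometrika 75, 374--378.
\item Bentkus, V., G\"otze, F., van Zwet, W.R., 1997. An Edgeworth expansion for symmetric statistics. Ann. Statist. 25, 851--896.
\item Bhattacharya, R.N., Ghosh, J.K., 1978. On the validity of the formal Edgeworth expansion. Ann. Statist. 6, 434--451.
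\item Bhattacharya, R.N., Ranga Rao, R., 1976. Normal Approximation and Asymptotic Expansions. Wiley, New York.
\item Bickel, P.J., Ghosh, J.K., 1990. A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. Ann. Statist. 18, 1070--1090.
\item Bravo, F., 2000. Empirical likelihood inference with applications to some econometric models. Discussion Papers in Economics 2000/05, University of York.
\item Chen, S.X., Cui, H., 2006. On Bartlett correction of empirical likelihood in the presence of nuisance parameters. Biometrika 93, 215--220.
\item Chen, S.X., Cui, H., 2007. On the second-order properties of empirical likelihood with moment restrictions. J. Econometrics 141, 492--516.
\item Daniels, H.E., 1954. Saddlepoint approximations in statistics. Ann. Math. Statist. 25, 631--650.
\item DiCiccio, T.J., Hall, P., Romano, J.P., 1991. Empirical likelihood is Bartlett-correctable. Ann. Statist. 19, 1053--1061.
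\item DiCiccio, T.J., Romano, J.P., 1990. Nonparametric confidence limits by resampling methods and least favorable families. Internat. Statist. Rev. 58, 59--76.
\item Jing, B.Y., 1995. Two-sample empirical likelihood method. Statist. Probab. Lett. 24, 315--319.
\item Lazar, N.A., Mykland, P.A., 1999. Empirical likelihood in the presence of nuisance parameters. Biometrika 86, 203--211.
\item Liu, Y., Zou, C., Zhang, R., 2008. Empirical likelihood for the two-sample mean problem. Statist. Probab. Lett. 78, 548--556.
\item Mykland, P.A., 1995. Dual likelihood. Ann. Statist. 23, 396--421.
\item Mykland, P.A., 1999. Bartlett identities and large deviations in likelihood theory. Ann. Statist. 27, 1105--1117.
\item Owen, A.B., 1990. Empirical likelihood ratio confidence regions. Ann. Statist. 18, 90--120.
\item Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. Ann. Statist. 22, 300--325.
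\item Tsao, M., 2013. Extending the empirical likelihood by domain expansion. Canad. J. Statist. 41, 257--274.
\item Tsao, M., Wu, F., 2013. Empirical likelihood on the full parameter space. Ann. Statist. 41, 2176--2196.
\item Tsao, M., Wu, F., 2014. Two-sample extended empirical likelihood for estimating equations. arXiv:1412.7206.
\item Wu, F., Tsao, M., 2013. Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.
\end{list}

\end{document}
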